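# Saturation in Interleaved Linear Combinations of Unitaries: A Proof from One Commutator

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit that alternates controlled branch operations with ancilla mixing can have far more control directions than its branches have separately. Koutahi, Kananian, and Jacobsen determined its Lie algebra under full special-unitary ancilla control: it consists of all blockwise traceless directions of an associative envelope, together with the central components of the generators. Their proof constructs these directions family by family. We give a shorter proof of the full theorem by examining a direction orthogonal to the generated algebra. Two entries of a single block commutator show that such a direction is central. The argument treats every ancilla dimension $L\ge2$ and every block structure at once, and it needs no complexified Lie algebra, dimension count, or classification theorem. We also derive their single-pass loss and gradient variance formulas from one orthogonality relation.

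## 1 Introduction

The dynamical Lie algebra of a parameterized circuit lists the infinitesimal transformations that its gates can produce. Under suitable sampling and operator assumptions, the simple ideals of this algebra determine the variance of the loss [3]. Identifying the algebra is therefore a common first step in deciding whether a model has a barren plateau.

A linear combination of unitaries (LCU) uses an ancilla with $L$ labels to implement, up to scale, a sum
$$
A=\sum_{\ell=1}^L\alpha_\ell U_\ell
$$
of branch circuits [2]. Koutahi, Kananian, and Jacobsen [1] study two architectures built from these ingredients. The *single-pass* circuit applies the controlled branches once. The *interleaved* circuit applies them repeatedly, with ancilla gates in between.

Their main structural result is the saturation theorem [1, Theorem 5.8], which gives the exact Lie algebra of the interleaved circuit. Their universality criterion, their analysis of graph mixers, and their matchgate concentration bound all depend on it.

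We prove this theorem by asking which directions could be *missing*. Write a missing direction as an $L\times L$ array of system operators. Its $(1,2)$ entry has zero trace, and the trace stays zero when the entry is multiplied by any product of branch generators. The entry is therefore orthogonal to itself and vanishes. Since this holds in every ancilla basis, the direction acts trivially on the ancilla. The same commutator then shows that it commutes with every branch.

Section 2 compares this argument with earlier ones, and Section 3 fixes notation. Section 4 contains the theorem and its complete proof. Section 5 treats the single-pass formulas and is independent of Section 4. The appendices prove the supporting statements.

## 2 Relation to prior work

The theorems below are due to Koutahi et al. [1]. Our contribution is the proof of saturation.

**The original proof.** The argument in [1, Appendix D.2] first complexifies the generated algebra. It moves each branch generator to every ancilla matrix position using four bracket identities, and builds off-diagonal products by induction. Further brackets give diagonal differences. A symmetrized identity, summed over pairs of labels, gives commutators acting on the system alone. A dimension count in each block assembles these families, and a real-form lemma returns to anti-Hermitian matrices.

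We keep one observation from that construction: bracketing with a controlled generator multiplies an off-diagonal entry on one side. Applied to the orthogonal complement, it makes the other bracket identities, the assembly, and the passage between real and complex algebras unnecessary. Our last step, which identifies the center, is the standard central-projection argument, also used in [1, 9, 10].

**Indirect control.** Janzing et al. [4, Theorem 1] describe the Lie algebra generated by a fully controllable subsystem and a traceless interaction in terms of an associative algebra. Theirs is the closest earlier result. It requires controller dimension at least three, and its proof establishes closure under anticommutators and commutators separately. Lloyd et al. [5] discuss generic universality with a qubit controller. Kato et al. [6] classify the possible algebras for all controller dimensions, with Jordan algebras entering in dimension two. We use none of these results, and $L=2$ needs no separate treatment here.

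**Generation from off-diagonal blocks.** Recovering traceless matrices from off-diagonal ones is a familiar step in Lie-generation arguments; see Baranov [7, Section 3] and Hulse et al. [8, Lemma 11]. Our proof avoids that step. It uses instead the invariance of an orthogonal complement and the nondegeneracy of the trace pairing. Both devices are classical, and the second is familiar from proofs of Burnside's theorem on matrix algebras.

**Single-pass moments.** The gradient floor in [1, Proposition 4.1] already has a short proof by conditioning. Section 5 applies the same reasoning to the loss, where it replaces a four-index expansion. The resulting splitting is an instance of Hoeffding's orthogonal decomposition [11].

## 3 Preliminaries

We need two descriptions of joint operators: as arrays indexed by ancilla labels, and as matrices on the subspaces preserved by the branches.

### 3.1 Notation

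The ancilla and system spaces are $\mathbb C^L$ and $\mathbb C^d$, with identities $\mathbb I_a$ and $\mathbb I_s$. Put $E_{ab}=|a\rangle\langle b|$ and $P_\ell=E_{\ell\ell}$. A joint operator has the form
$$
Z=\sum_{a,b}E_{ab}\otimes Z_{ab},
$$
and we call the system operators $Z_{ab}$ its *entries*. On anti-Hermitian matrices, the Hilbert–Schmidt product $\operatorname{Tr}(Z^\dagger Y)=-\operatorname{Tr}(ZY)$ is a real inner product.

### 3.2 Controls and their envelope

Let $\mathfrak g_1,\dots,\mathfrak g_L\subseteq\mathfrak u(d)$ be the real Lie algebras of the branches, and let $\mathfrak g_{\rm coeff}\subseteq\mathfrak u(L)$ be that of the ancilla gates. Define
$$
\mathfrak h=\bigoplus_\ell P_\ell\otimes\mathfrak g_\ell,\qquad
\mathfrak c=\mathfrak g_{\rm coeff}\otimes\mathbb I_s,\qquad
\mathfrak g_{\rm int}=\operatorname{Lie}_{\mathbb R}(\mathfrak h\cup\mathfrak c).
$$

We call any $X\in\bigcup_\ell\mathfrak g_\ell$ a *branch generator*. The *system envelope* $\mathcal A_s$ is the complex span of all products of branch generators, including the empty product $\mathbb I_s$. It is closed under adjoints because $X^\dagger=-X$. Like every unital $*$-algebra of matrices [12, Section III.1], it takes the Wedderburn form
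$$
\mathcal A_s=\bigoplus_{j=1}^q M_{d_j}(\mathbb C)\otimes\mathbb I_{m_j}
$$
in a suitable orthonormal basis. Its center is spanned by the projectors $e_1,\dots,e_q$ onto these blocks.

Let $\mathfrak e$ be the Lie algebra of anti-Hermitian joint operators with all entries in $\mathcal A_s$. It contains $\mathfrak h$ and $\mathfrak c$, hence also $\mathfrak g_{\rm int}$. In the basis above, $\mathfrak e=\bigoplus_j\mathfrak u(Ld_j)\otimes\mathbb I_{m_j}$. Separating each block into its traceless and scalar parts gives the orthogonal splitting
$$
\mathfrak e=\mathfrak s\oplus\zeta,\qquad
\mathfrak s=\bigoplus_{j=1}^q\mathfrak{su}(Ld_j)\otimes\mathbb I_{m_j},\qquad
\zeta=\operatorname{span}_{\mathbb R}\{i\,\mathbb I_a\otimes e_j\}_{j=1}^q. \tag{1}
$$
Commutators are traceless on each block, so $[\mathfrak e,\mathfrak e]\subseteq\mathfrak s$. We write $\pi_\zeta$ for the orthogonal projection onto $\zeta$.

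## 4 Algebra generated by full ancilla control

The inclusion $\mathfrak g_{\rm int}\subseteq\mathfrak e$ limits what interleaving can achieve. With full ancilla control, only block phases can be missing.

### 4.1 Saturation

**Theorem 4.1 (Saturation; [1, Theorem 5.8]).** *Let $L\ge2$ and $\mathfrak g_{\rm coeff}\supseteq\mathfrak{su}(L)$. Then*
$$
\mathfrak g_{\rm int}=\bigoplus_{j=1}^q\mathfrak{su}(Ld_j)\otimes\mathbb I_{m_j}\ \oplus\ \pi_\zeta(\mathfrak h+\mathfrak c), \tag{2}
$$
*and the last summand is the center of $\mathfrak g_{\rm int}$. In particular,*
$$
\sum_j(L^2d_j^2-1)\le\dim\mathfrak g_{\rm int}\le\sum_jL^2d_j^2 .
$$

**Proof.** Let $\mathfrak m$ be the orthogonal complement of $\mathfrak g_{\rm int}$ in $\mathfrak e$. We show that $\mathfrak m\subseteq\zeta$.

The identity $\operatorname{Tr}([Y,Z]Y')=\operatorname{Tr}(Z[Y',Y])$ gives $[\mathfrak g_{\rm int},\mathfrak m]\subseteq\mathfrak m$. Hence, for $Y\in\mathfrak g_{\rm int}$, conjugation by $e^Y$, which equals $e^{\operatorname{ad}Y}$, preserves both $\mathfrak g_{\rm int}$ and $\mathfrak m$. Every ancilla unitary is such an $e^Y$ up to a phase, so both spaces are invariant under unitary changes of ancilla basis.

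In particular, exchanging labels shows that $P_1\otimes X\in\mathfrak g_{\rm int}$ for every branch generator $X$. For $Z\in\mathfrak m$, the commutator $[P_1\otimes X,Z]$ therefore lies in $\mathfrak m$. Its upper-left $2\times2$ corner is
$$
\begin{pmatrix}[X,Z_{11}]&XZ_{12}\\[2pt]-Z_{21}X&0\end{pmatrix}. \tag{3}
$$

*Step 1: the off-diagonal entry.* The traceless matrix $E_{21}$ is a complex linear combination of elements of $\mathfrak{su}(L)$. Thus every $Z\in\mathfrak m$ satisfies
$$
\operatorname{Tr}Z_{12}=\operatorname{Tr}\big[Z(E_{21}\otimes\mathbb I_s)\big]=0 .
$$
By (3), the set $\{Z_{12}:Z\in\mathfrak m\}$ is closed under left multiplication by branch generators. So $\operatorname{Tr}(BZ_{12})=0$ for every product $B$ of branch generators, and by linearity for every $B\in\mathcal A_s$. Taking $B=Z_{12}^\dagger$ gives $Z_{12}=0$.

This holds in every ancilla basis, so $(\langle u|\otimes\mathbb I_s)Z(|v\rangle\otimes\mathbb I_s)=0$ for every orthonormal pair $u,v$. For $a\ne b$, the pair $|a\rangle,|b\rangle$ gives $Z_{ab}=0$. The pair $(|a\rangle\pm|b\rangle)/\sqrt2$ then gives $Z_{aa}=Z_{bb}$. Therefore
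$$
Z=\mathbb I_a\otimes Z_{11}\qquad\text{for every }Z\in\mathfrak m. \tag{4}
$$

*Step 2: the diagonal entry.* Since (4) also applies to $[P_1\otimes X,Z]$, the two diagonal entries of (3) are equal. That is, $[X,Z_{11}]=0$ for every branch generator $X$. Thus $Z_{11}$ is an anti-Hermitian central element of $\mathcal A_s$, and $Z\in\zeta$.

*Step 3: the center.* Taking complements in $\mathfrak m\subseteq\zeta$ gives $\mathfrak s\subseteq\mathfrak g_{\rm int}$. The subspace $\mathfrak s+\mathfrak h+\mathfrak c$ of $\mathfrak g_{\rm int}$ contains the generators, and it is closed under brackets because $[\mathfrak e,\mathfrak e]\subseteq\mathfrak s$. Hence
$$
\mathfrak g_{\rm int}=\mathfrak s+\mathfrak h+\mathfrak c=\mathfrak s\oplus\pi_\zeta(\mathfrak h+\mathfrak c).
$$
The remaining claims follow because $\mathfrak s$ has trivial center, while $\zeta$ is central in $\mathfrak e$ and has dimension $q$. ∎

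### 4.2 Universality

When the branches preserve no nonzero proper subspace in common, the envelope has a single block and only the global phase is left to decide.

**Corollary 4.2 (Universality; [1, Corollary 5.9]).** *Under the hypotheses of Theorem 4.1, suppose that $\mathcal A_s=M_d(\mathbb C)$. Then $\mathfrak g_{\rm int}=\mathfrak{su}(Ld)$ if all branch and coefficient generators are traceless, and $\mathfrak g_{\rm int}=\mathfrak u(Ld)$ otherwise.*

The proof is in Appendix A.

**Remark 4.3 (Why one ancilla qubit suffices).** Step 1 uses the fact that $P_1$ annihilates the second label, so that $X$ multiplies $Z_{12}$ on one side only. For $L=2$ and a coupling $\sigma_z\otimes X$, the corresponding entry would be $XZ_{12}+Z_{12}X$, and the conclusion can fail.

For example, every $Y$ in $\mathfrak{su}(2)\otimes\mathbb I_s$, as well as $Y=\sigma_z\otimes i\sigma_x$ and $Y=\sigma_z\otimes i\sigma_z$, satisfies $Y^TJ+JY=0$ with $J=\sigma_y\otimes\mathbb I_s$. These operators therefore lie in a ten-dimensional symplectic algebra. This is the qubit obstruction noted in [4]. With $P_1\otimes i\sigma_x$ and $P_2\otimes i\sigma_z$ as the couplings, Corollary 4.2 gives all of $\mathfrak{su}(4)$.

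## 5 Single-pass loss and gradient moments

For a single pass, the relevant orthogonality is between random variables. Fix a state $\rho$, a Hermitian observable $O$, and complex coefficients $\alpha_\ell$. With $m_{\ell k}=\operatorname{Tr}[OU_\ell\rho U_k^\dagger]$, the unnormalized loss is
$$
\mathcal L=\operatorname{Tr}[OA\rho A^\dagger]
=\sum_\ell|\alpha_\ell|^2m_{\ell\ell}+\sum_{\ell<k}2\operatorname{Re}(\alpha_\ell\bar\alpha_km_{\ell k}). \tag{5}
$$
Under the assumptions below, these summands are uncorrelated. For a complex random variable $z$, write
$$
V(z)=\mathbb E\big[(2\operatorname{Re}z)^2\big]=2\,\mathbb E|z|^2+2\operatorname{Re}\mathbb E(z^2)\ \ge0 .
$$

**Theorem 5.1 (Single-pass variances; [1, Section 4]).**

*(i) If the $U_\ell$ are independent and $\mathbb EU_\ell=0$ for every $\ell$, then*
$$
\operatorname{Var}\mathcal L=\sum_\ell|\alpha_\ell|^4\operatorname{Var}m_{\ell\ell}+\sum_{\ell<k}V(\alpha_\ell\bar\alpha_km_{\ell k}). \tag{6}
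$$

*(ii) Let $\theta$ occur only in branch $\ell$. Suppose that the pair $(U_\ell,\partial_\theta U_\ell)$ and the other branch unitaries are mutually independent, that $\mathbb EU_k=0$ for $k\ne\ell$, and that every $\partial_\theta m_{\ell k}$ is square integrable. Then*
$$
\operatorname{Var}(\partial_\theta\mathcal L)=|\alpha_\ell|^4\operatorname{Var}(\partial_\theta m_{\ell\ell})+\sum_{k\ne\ell}V(\alpha_\ell\bar\alpha_k\,\partial_\theta m_{\ell k}). \tag{7}
$$

The proof is in Appendix B.

Expanding $V$ in (6) gives [1, Theorem 4.3]. Dropping the nonnegative sum in (7) gives the gradient floor [1, Proposition 4.1]. If a gate $e^{i\theta H}$ acts last in its branch, then
$$
\partial_\theta m_{\ell\ell}=\operatorname{Tr}\big[i[O,H]U_\ell\rho U_\ell^\dagger\big],\qquad
\partial_\theta m_{\ell k}=i\operatorname{Tr}[OHU_\ell\rho U_k^\dagger]\quad(k\ne\ell),
$$
and (7) becomes the variance decomposition in [1, Theorem 4.9].

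## 6 Conclusion

Saturation follows from the commutator (3). Its off-diagonal entry forces every missing direction to act trivially on the ancilla, and its diagonal entry forces that direction to commute with the branches. The Wedderburn blocks are needed only to write down the answer.

The proof identifies the algebra without supplying a commutator sequence for a prescribed direction. The construction in [1] remains useful for that purpose. As in [1], passing from this algebra to a concentration statement requires a separate assumption on how the circuit is sampled.

## A Universality

With one block, the central projection is a normalized trace.

**Proof of Corollary 4.2.** Here $\mathfrak s=\mathfrak{su}(Ld)$ and $\pi_\zeta(Y)=\operatorname{Tr}(Y)\,\mathbb I/(Ld)$. Since $\operatorname{Tr}(P_\ell\otimes X)=\operatorname{Tr}X$ and $\operatorname{Tr}(K\otimes\mathbb I_s)=d\operatorname{Tr}K$, the last summand of (2) vanishes exactly when all generators are traceless. Otherwise it equals $\mathbb R\,i\mathbb I$. ∎

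## B Single-pass moments

Both formulas follow by averaging over a branch that occurs in only one of two summands.

**Proof of Theorem 5.1.** Suppose that $\mathbb EU_k=0$. Let $R$ and $Q$ be real and square integrable. Assume that $R$ is real-linear in $U_k$ when the other branches are held fixed, and that $Q$ depends only on the other branches. Averaging first over $U_k$ gives
$$
\mathbb ER=0,\qquad\mathbb E(RQ)=0. \tag{8}
$$

(i) Each pair term in (5) is real-linear in each of its two unitaries, and every other summand omits at least one of those two. By (8), the pair term has mean zero and is uncorrelated with every other summand. The single-branch terms are independent. Adding variances gives (6).

(ii) Differentiating (5) gives
$$
\partial_\theta\mathcal L=|\alpha_\ell|^2\partial_\theta m_{\ell\ell}+\sum_{k\ne\ell}2\operatorname{Re}(\alpha_\ell\bar\alpha_k\,\partial_\theta m_{\ell k}).
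$$
The term indexed by $k$ is real-linear in $U_k$, and no other term involves $U_k$. By (8), it has mean zero and is uncorrelated with the rest. Adding variances gives (7). ∎
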